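# Sharper Bounds for Green Bin Packing by Reserving Bins for Large Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In green bin packing, a bin of capacity 1 costs 1 to open, plus $\beta$ per unit of load above a level $G$. Bibbens et al. analyzed threshold algorithms for this problem and left a gap to the general lower bounds. We narrow this gap from both sides. When $\beta G>1$ and $\beta(1-G)\ge1$, put $\varepsilon=(\beta G-1)/(2\beta G)$. We show that the optimal asymptotic competitive ratio lies between $1+\varepsilon$ and $1+1.24\varepsilon$, and that it equals $1+\varepsilon+\varepsilon^3+O(\varepsilon^4)$ as $\varepsilon\to0$. The earlier bounds disagreed already in the linear term. When $\beta G=1$ and $G=(j+1)/(2j)$ for an integer $j\ge3$, we show that the optimal ratio is exactly $(2j+5)/(2j+3)$. For all $\beta$ and $G$, it is at most $1.62$. Our algorithms are deterministic and approach these bounds arbitrarily closely. Our lower bounds also hold for randomized algorithms.

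## 1 Introduction

Bin packing is a standard model for placing jobs on servers, but it charges a lightly used server as much as a full one. Bibbens, Sigrist, Sun, Kamali and Hajiesmaili [1] introduced *green bin packing* (GBP) to capture the extra cost of high utilization. The first $G$ units of a bin are *green* and come with the opening cost. The remaining units are *black* and cost $\beta$ each.

When $\beta G>1$, black space costs more per unit than the green space of a new bin. The algorithms of [1] then run a classic rule, such as FirstFit or Harmonic, with a reduced capacity. Write $c=\beta G$. If $\beta(1-G)\ge1$, the best bound obtained in this way is
$$\min\Big\{\frac{2c}{c+1},\ \frac{14c+1}{8c+4}\Big\}\tag{1}$$
[1, Corollary 7.6]. The general lower bound as a function of $c$ is $3(c+1)/(c+5)$ for $c\le3/2$, and it never exceeds $3/2$ [1, Theorem 7.7]. Tightening such gaps is posed as an open direction in [1].

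### 1.1 Contribution

Let $\mathrm{CR}^*$ be the infimum of the asymptotic competitive ratios of deterministic online algorithms for given $\beta$ and $G$.

*Results when $\beta G=1$.* For $1/2<G\le2/3$ we prove $\mathrm{CR}^*\le(10G-3)/(6G-1)$, with equality whenever $1/(2G-1)$ is an integer (Theorem 5.1). For example, $\mathrm{CR}^*=11/9$ at $G=2/3$, $\beta=3/2$. To our knowledge, these are the first parameters at which $\mathrm{CR}^*$ is known exactly and exceeds 1.

*Results when $\beta G>1$.* For $\beta(1-G)\ge1$ we determine $\mathrm{CR}^*$ within 8%, and up to an error $O((c-1)^4)$ as $c\to1$ (Corollary 6.4). Both earlier bounds improve throughout this range; see Table 1. Theorems 6.1–6.3 also cover $\beta(1-G)<1$, with a wider gap.

**Table 1.** Bounds on $\mathrm{CR}^*$ when $\beta(1-G)\ge1$.

| $\beta G$ | Lower bound [1] | New lower bound | New upper bound | Upper bound [1] |
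|---|---|---|---|---|
| 1.25 | 1.0800 | 1.1008 | 1.1010 | 1.1112 |
| 1.5 | 1.1538 | 1.1704 | 1.1712 | 1.2000 |
| 2 | 1.1538 | 1.2606 | 1.2668 | 1.3334 |
| 3 | 1.2857 | 1.3521 | 1.3815 | 1.5000 |
| 4 | 1.2857 | 1.3913 | 1.4546 | 1.5834 |
| 10 | 1.3333 | 1.4598 | 1.5580 | 1.6786 |
| 100 | 1.5000 | 1.5277 | 1.6138 | 1.7426 |
| $\to\infty$ | 1.5000 | 1.5390 | 1.6200 | 1.7500 |

*Results when $\beta G<1$.* We prove $\mathrm{CR}^*\le1.62$, so this bound holds for all parameters. For $G\le3/16$, we also replace the constant $1.691$ in the Harmonic bound of [1] by $1.62$ (Theorem 7.1).

*Limitations.* We do not determine $\mathrm{CR}^*$ exactly for any $\beta G>1$. When $\beta(1-G)<1$ and $\beta G$ is slightly above 1, Theorem 6.1 can be slightly weaker than the threshold bound of [1]. When $\beta(1-G)$ is very small, the best classic algorithms beat $1.62$.

### 1.2 Overview of Techniques

*A budget per unit of volume.* To aim for ratio $\rho$, we allow each item to spend $\rho$ times its size. A small item needs less than this, and spends the difference on lightly loaded bins that wait for a large item. If too few large items arrive, the cost is at most $\rho$ times the volume. Otherwise every waiting bin is used, and we compare the savings with the optimum one bin at a time.

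*Reservations at many scales.* For the exact result, one size of waiting space does not suffice. We use a geometric sequence of sizes approaching $1/2$. The largest of these carries most reservations, and the others correct rounding losses.

*Lower bounds that account for black space.* We choose sizes at which opening a bin and overfilling one are equally costly. We then give each item a price, and check that no bin collects more than its expected cost.

## 2 Related Work

For classic bin packing, the optimal ratio lies between $1.54278$ [3] and $1.57829$ [2]. A recent preprint reports the upper bound $1.57822$ [8].

Leaving room for later items goes back to Yao [14] and to Lee and Lee [6]. Coloring fixed fractions of items red and blue, and analyzing the outcome with several weight functions, is due to Ramanan et al. [10] and Seiden [11]. We use that design. Our lower bounds follow the phase constructions of Yao [14] and van Vliet [13], in the weighted form of Balogh, Békési and Galambos [4].

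Luo and Spieksma [7] study bins with a linear overload cost and no hard capacity. They analyze FirstFit with a fixed overload under the absolute ratio, so their lower bounds do not transfer to the asymptotic setting. Correa and Epstein [5] give bounded-space algorithms for items that can be shrunk at a price. Our rule for blue items, which picks the cheapest homogeneous bin, comes from that line of work and from variable-sized packing [9, 12]. What is new here is the choice of red fractions for the GBP cost, the multi-scale reservations, and the matching or nearly matching lower bounds.

*Two corrections to [1].* Two statements of [1] conflict with our results, and each can be refuted directly.

- Theorems 6.5 and 6.6 there give the upper bound $7/6$ at $G=2/3$, $\beta=3/2$. Present tiny items of volume $n/6$, followed by $n$ items just above $1/2$. FirstFit and Harmonic pay about $5n/4$, while the optimum is about $n$.
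- Theorem 7.7 there contains a second lower bound, $(248/161+1-G)/(1+\beta(1-G))$. At $G=1/2$ it tends to about $1.02$ as $\beta\downarrow2$, while (1) tends to 1. We omit it from Table 1.

Our proofs use no result of [1].

## 3 Model and Preliminaries

### 3.1 Problem Definition

Items of size in $(0,1]$ arrive one at a time and must be assigned irrevocably to bins of capacity 1. A nonempty bin of load $L$ costs $1+\beta(L-G)^+$. The competitive ratio of an algorithm is the limit superior of $\mathbb E[\mathrm{ALG}(\sigma)]/\mathrm{OPT}(\sigma)$ as $\mathrm{OPT}(\sigma)\to\infty$.

We write $S$ for the total size of the input. Constants in error terms may depend on $\beta$ and $G$. In inputs indexed by $n$, *sand* means items of size $1/n$. Filling $O(n)$ gaps with sand loses only $O(1)$ volume.

### 3.2 Two Standard Tools

**Lemma 3.1 (Balancing).** Suppose each item of size $y\le1$ comes with a probability distribution on finitely many options, and each option has a vector in $\mathbb R^d$ of norm at most $My$. A deterministic online rule can choose options so that the sum of the chosen vectors stays within $M\sqrt S$ of the sum of their means.

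*Proof.* Let $E$ be the current difference. A random option increases $\|E\|^2$ by at most $M^2y^2$ in expectation. Choose an option of positive probability that does no worse, and use $\sum y^2\le S$. ∎

For lower bounds, consider an input with phases $1,\dots,h$, and let $\sigma_i$ consist of the first $i$ phases. Fix $1=\pi_1>\dots>\pi_h>\pi_{h+1}=0$, and stop after phase $i$ with probability $\pi_i-\pi_{i+1}$. The *expected cost* of a bin is the expected cost of the part of it that has arrived at the stopping time. An empty part costs 0.

**Lemma 3.2 (Prices).** Suppose the items have prices totaling $nP-O(1)$, and every feasible bin has total price at most its expected cost. Suppose also that $\mathrm{OPT}(\sigma_i)\le nO_i+O(1)$ and $\mathrm{OPT}(\sigma_i)\to\infty$ for each $i$. Then every randomized algorithm has ratio at least $P/\sum_i(\pi_i-\pi_{i+1})O_i$.

*Proof.* Summing over the bins of any run gives $\sum_i(\pi_i-\pi_{i+1})\mathrm{ALG}(\sigma_i)\ge nP-O(1)$. Take expectations and let $n\to\infty$. ∎

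## 4 Design Challenges and Our Approach

An item slightly larger than half the usable capacity wastes much green space when it is alone. The optimum fills this space with small items. If those arrive first, a threshold algorithm has already packed them tightly elsewhere.

Our algorithms therefore color each item. *Blue* items are packed with other items of similar size. *Red* items are sent to a *pool*.

Within a pool, red small items are grouped into *bundles*. A bundle of type $m$ consists of $m$ items, and at most one bundle of each type is incomplete at any time. The $r$-th bin of the pool receives its $r$-th red large item and its $r$-th bundle, in either order of arrival. We describe colors by probabilities, and use Lemma 3.1 to make the choices deterministic.

## 5 Green Bin Packing when $\beta G=1$

### 5.1 Summary of Results

**Theorem 5.1.** If $\beta G=1$ and $1/2<G\le2/3$, then
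$$\mathrm{CR}^*\le\frac{10G-3}{6G-1}.$$
If moreover $G=(j+1)/(2j)$ for an integer $j\ge3$, no randomized algorithm does better, and $\mathrm{CR}^*=(2j+5)/(2j+3)$.

### 5.2 Proofs

Multiply all costs by $G$. A bin of load $L$ then costs $L+(G-L)^+$, and we call the second term its *waste*. Put
$$e=G-\tfrac12\le\tfrac16,\qquad \lambda=\frac{2e}{1+3e}\le\frac29,\qquad \xi=\frac G{1+\lambda}-\frac12=\frac{3e^2}{1+5e}\le\frac{3e}{11}.$$
The claimed ratio is $1+\lambda$. An item is *small* if its size is at most $1/2$, and *large* otherwise. A large item is *critical* if its size is at most $1/2+\xi$.

#### 5.2.1 The algorithm

Blue large items are packed alone. Blue items in $(1/3,1/2]$ are packed in pairs, and smaller blue items are packed by NextFit. All but two bins of blue small items have load above $2/3$, and hence no waste.

For $i\ge0$, let $t_i=2^{-i}\xi$. Pool $i$ takes large items of size at most $1/2+t_i$ and bundles of load at most $1/2-t_i$.

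A critical item of size $1/2+\chi$ goes to pool 0 with probability $1/6$. It goes to each pool $i\ge1$ with $t_i\ge\chi$ with probability $0.3\,t_i/e$. It is thus red with probability at most $1/6+9/110<1/4$. Other large items are blue, as are small items of size at least $3e/2$.

An item of size $y<3e/2$ has a *budget* of $\lambda y$. To *spend* $b$ on type $m$ in a pool means to join a bundle of that type with probability $bm/(G-my)$. Set
$$\bar y=\max\{y,e\},\qquad m_0=\lfloor(1/2-\xi)/y\rfloor,\qquad g_0=G-m_0y<e+\xi+y.$$

- If $g_0\le e+\bar y$, the item spends its whole budget on type $m_0$ in pool 0.
- Otherwise the item is *awkward*. Then $y>e-\xi\ge8e/11$, and $\zeta=g_0-e-y$ satisfies $0<\zeta<\xi$ and $(m_0+1)y=1/2-\zeta$. Its *side pool* is the pool $i\ge1$ with $t_i\le\zeta<2t_i$. It spends the fraction
$$q=\frac{\zeta(e+\zeta)}{\bar y(e+\bar y)}\le\frac{21}{121}<\frac15$$
of its budget on type $m_0+1$ in its side pool, and the rest on type $m_0$ in pool 0.

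The item is red with probability at most $\lambda/(2e)<1$, and is otherwise blue. Since $g_0\le e+\bar y+\zeta$, the choice of $q$ gives
$$\frac{1-q}{g_0}+\frac q{e+\zeta}\ge\frac1{e+\bar y}.\tag{2}$$

The load of a complete bundle is the average of $my$ over its members. It therefore respects the limit of its pool and exceeds $1/2-\xi-1/4>e$. So a bin holding a large item and a complete bundle has no waste.

#### 5.2.2 Charging the waste

At the end of the input, call a pool *rich* if it has at least as many bundles as large items, and *poor* otherwise. Charge a blue large item of size $x$ its waste $(G-x)^+$, and charge blue small items nothing. Charge red items as follows.

| | large item | item of size $y$ in a bundle of type $m$ |
|---|---|---|
| rich pool | $-e$ | $G/m-y$ |
| poor pool | $e$ | $-e/m$ |

In a rich pool, each large item removes the waste of one bundle, which is at least $e$. In a poor pool, each unmatched large item wastes at most $e$. The charges therefore cover the waste, up to a constant for each incomplete bundle.

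To use finitely many bundle types, fix a large integer $K$ and make two changes.

1. Items destined for a pool $i>K$ are made blue, and these pools are declared poor. This affects only items of size at least $8e/11$, each with probability $O(2^{-K})$.
2. Red items smaller than $1/K$ all go to pool 0, where we bundle them by NextFit with capacity $1/2-\xi$. If their volume is $D$, both the number of bundles and $\sum1/m_0$ equal $(1+O(1/K))D/(1/2-\xi)+O(1)$.

Together these changes cause an error $O(S/K)$.

Apply Lemma 3.1 with one coordinate for the waste of blue large items, and one for each pool $i\le K$ in each of its two states. Every charge of an item of size $y$ is $O(y)$. The resulting deterministic algorithm has waste at most
$$\text{(total expected charge)}+O(S/K)+O_K(\sqrt S+1).$$
Here the expected charges are those of Section 5.2.1, computed with the final states held fixed.

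Define the *credit* of an item as $\lambda$ times its size, minus its expected charge.

**Proposition 5.2.** For any assignment of states to the pools, any set of items of total size $L\le1$ has total credit at least $-(G-L)^+$.

*Proof.* Spending $b$ on type $m$ has expected charge $b$ in a rich pool, and $-eb/(G-my)$ in a poor one. So small items have nonnegative credit. Noncritical large items do too, by the choice of $\xi$.

Let $x=1/2+\chi$ be critical, and let $P$ be its probability of going to a rich pool. Its expected charge is at most $e-\frac34\chi-2eP$. Since $e-\lambda/2=\frac32\lambda e$, its credit is at least
$$-\tfrac32\lambda e+(\lambda+\tfrac34)\chi+2eP.\tag{3}$$
If pool 0 is rich, then $P\ge1/6\ge\frac34\lambda$, and (3) is nonnegative. We may thus assume that pool 0 is poor, and that the set consists of a critical item $x$ and small items of total size $s$.

Call an awkward item *unlucky* if its side pool is rich. Every other small item has credit at least $\frac32\lambda\min\{y,e\}$. This is immediate for $y\ge3e/2$. For smaller $y$, the credit is at least $\lambda y+\lambda ye/(e+\bar y)$, using (2) for awkward items.

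An unlucky item with side pool $i$ falls short of this bound by at most
$$q\lambda y\Big(1+\frac e{e+\zeta}\Big)\le\lambda\zeta\Big(1+\frac\zeta{2e}\Big)\le\frac29\cdot\frac{25}{22}\cdot2t_i<0.6\,t_i.$$
Also, since $g_0<3e$, its credit is
$$(1-q)\lambda y\Big(1+\frac e{g_0}\Big)\ge\frac45\cdot\frac8{11}\cdot\frac43\,\lambda e>\frac34\lambda e.$$
Two unlucky items therefore offset (3) by themselves.

Suppose there is at most one unlucky item. Its shortfall is at most $2eP$ if $\chi\le t_i$, and at most $0.6\chi$ if $\chi>t_i$. The total credit is then at least
$$-\tfrac32\lambda(e-s)^++(\lambda+0.15)\chi\ \ge\ -\tfrac32\lambda\big((e-s)^+-\chi\big)\ \ge\ -(G-L)^+,$$
because $\lambda\le0.3$ and $G-L=e-s-\chi$. ∎

#### 5.2.3 Proof of Theorem 5.1

**Upper bound.** Sum Proposition 5.2 over the bins of an optimal packing. The total expected charge is at most $\lambda S$ plus the optimal waste. Hence
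$$\mathrm{ALG}\le(1+\lambda)\,\mathrm{OPT}+O(S/K)+O_K(\sqrt S+1).$$
Since $S\le\mathrm{OPT}$ and $K$ is arbitrary, the bound follows.

**Lower bound.** Here $e=1/(2j)$. Fix a small $\delta>0$. Present $n$ items of size $e+\delta$, followed by $n$ items of size $1/2+\delta$. The first phase can be packed without waste, apart from one bin, using $2j-1$ items per bin. The whole input can be packed without waste using one item of each size per bin.

Let $N$ be the expected number of bins with load below $1/2$ after the first phase. Each holds at most $j-1$ items and wastes at least $2e-j\delta$. Only these bins can accept a large item. So in expectation at least $n-N$ large items end up alone, each wasting $e-\delta$.

If the ratio is $1+\lambda'$, then as $n\to\infty$ and $\delta\to0$ we obtain
$$2eN/n\le\lambda'e\qquad\text{and}\qquad e(1-N/n)\le\lambda'G.$$
Together these give $\lambda'\ge e/(G+e/2)=\lambda=2/(2j+3)$. ∎

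## 6 Green Bin Packing when $\beta G>1$

### 6.1 Summary of Results

Define
$$\varepsilon_0=\frac{\beta G-1}{2\beta G},\qquad \varepsilon=\max\Big\{\varepsilon_0,\ 1-\frac1{2G}\Big\}\le\frac12.$$
Thus $\varepsilon=\varepsilon_0$ exactly when $\beta(1-G)\ge1$. Let
$$\rho=\begin{cases}\dfrac1{1-(1-\varepsilon)W},\quad W=\dfrac{2\varepsilon}{1-\varepsilon+\sqrt{1+2\varepsilon-7\varepsilon^2}},&\text{if }\varepsilon\le3/8\quad\text{(Case I)},\\[3mm]1+1.24\,\varepsilon,&\text{if }\varepsilon>3/8\quad\text{(Case II)}.\end{cases}$$

**Theorem 6.1.** If $\beta G\ge1$ and $\varepsilon>0$, then $\mathrm{CR}^*\le\rho$. Moreover, $\rho\le1+1.24\varepsilon$, and $\rho=1+\varepsilon+\varepsilon^3+O(\varepsilon^4)$ as $\varepsilon\to0$.

**Theorem 6.2.** Let $c=\beta G>1$. Let $k\ge2$ be the integer with $\frac{k+1}{k^2+k+2}\le\varepsilon_0<\frac k{k^2-k+2}$, and put
$$p=\frac{k+1/c}{k(k+1)},\qquad a=(k-1)p,\qquad r=1-kp,\qquad s=\max\{\varepsilon_0,1/k\}.$$
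Every randomized algorithm has ratio at least
$$\Lambda=\frac{a+\varepsilon_0}{a+\varepsilon_0\,(p+r(1-p/s))}.$$
We have $\Lambda\ge1+\varepsilon_0$, and $\Lambda\ge1+\varepsilon_0+\varepsilon_0^3-O(\varepsilon_0^4)$. If $c>29$, the ratio is also at least
$$\frac{21(31-24/c)}{423-20/c+87/c^2}>\frac32.$$

**Theorem 6.3.** If $\beta G\ge1$, $\beta(1-G)\le1$ and $\varepsilon>0$, every randomized algorithm has ratio at least $1+\varepsilon/(1+\varepsilon)$.

**Corollary 6.4.** If $\beta G>1$ and $\beta(1-G)\ge1$, then $1+\varepsilon\le\mathrm{CR}^*\le1+1.24\varepsilon$, and $\mathrm{CR}^*=1+\varepsilon+\varepsilon^3+O(\varepsilon^4)$ as $\varepsilon\to0$.

In this range, the bounds of [1] expand as $1+\frac23\varepsilon+O(\varepsilon^2)$ and $1+\varepsilon+\varepsilon^2+O(\varepsilon^3)$. The first term of (1) is $1/(1-\varepsilon)$, which exceeds $\rho$ by Lemma 6.5(a) below. The second term exceeds $1+1.24\varepsilon$.

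### 6.2 Proofs

Divide all sizes by $G$. A bin now has green space 1 and capacity $C=1/G$, and costs
$$f(L)=1+c(L-1)^+\ge L.$$
The function $f$ is convex, and $f(L)/L$ is nondecreasing for $L\ge1$.

#### 6.2.1 The algorithm

Put $\tau=\min\{1/c,\,C-1\}$, $T=1+\tau$ and $\theta=1-\tau=2\varepsilon$. Then $T\le C$, $T<2$ and $f(T)\le2$. Also put
$$\lambda=\rho-1,\qquad \mu=1-\rho(1-\varepsilon),\qquad h_t(w)=tw+(1-t)\frac w{1+w}.$$
Bundles are governed by two levels $Y_0\le Y_1$:
$$(Y_0,Y_1)=\big(\varepsilon,\ \min\{1/2,\,T/3\}\big)\ \text{ in Case I},\qquad (Y_0,Y_1)=\big(3/8,\ 3/8+\tau/2\big)\ \text{ in Case II}.$$

**Lemma 6.5.**

(a) $\varepsilon\le\lambda\le1.24\varepsilon$ and $0<\mu\le\varepsilon^2$.

(b) $1/\rho+Y_1\le T$.

(c) In Case I, we have $h_\tau(W)=\varepsilon$, $W\le1/2$, $\mu=\rho\tau W^2\le1/11$, $\rho\varepsilon-W=\mu(1-W)$, and $\lambda=\varepsilon+\varepsilon^3+O(\varepsilon^4)$.

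*Proof.* In Case I, $W$ is the positive root of $\tau W^2+(1-\varepsilon)W=\varepsilon$. This equation and the definition of $\rho$ give the three identities in (c). Since $h_\tau(1/2)=(3-2\varepsilon)/6\ge\varepsilon$, we have $z:=1/W\ge2$. In terms of $z$,
$$\varepsilon=\frac{z+1}{z^2+z+2},\qquad \mu=\frac{z-1}{z^3+2z-1}\le\frac1{11},\qquad \frac\lambda\varepsilon=1+\frac{z^2+3}{z^4+z^3+2z^2+z-1}.$$
The last fraction is at most $(z^2+3)/(8z^2)\le7/32$, and it equals $\varepsilon^2+O(\varepsilon^3)$. Finally, $1/\rho=(1-\varepsilon)/(1-\mu)<2T/3$, which gives (b).

In Case II, $\rho=1+0.62\theta$ and $\mu=\theta(0.31\theta-0.12)>0$. Part (b) follows from $\rho(5/8+\tau/2)=1.0125+0.4225\tau-0.31\tau^2\ge1$.

In both cases, $\mu=\varepsilon-\lambda(1-\varepsilon)\le\varepsilon^2$. ∎

Items larger than 1 are packed alone. Truncating such an item $x$ to size 1 will lower the algorithm's cost by exactly $c(x-1)$, and the optimum by at least as much. We therefore assume that all sizes are at most 1.

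Let $w(y)$ be the minimum of $f(jy)/j$ over positive integers $j$ with $jy\le T$, and let $j(y)$ attain it. Then $y\le w(y)\le1$. An item is *small* if $y\le1/2$, and *large* otherwise. A small item has *class* $k$ if $1/(k+1)<y\le1/k$.

**Lemma 6.6.** An item $y$ of class $k$, with $w=w(y)$, satisfies
$$w\le\frac1k,\qquad y\ge\tau w+\frac\theta{k+1},\qquad y\ge h_\tau(w),\qquad \frac wy\le\frac{k+1}{k+\tau}\le\rho.$$
If $(k+1)y\le T$, then also $y\ge h_{1/c}(w)$.

*Proof.* Taking $j=k$ gives the first inequality. It implies $1/(k+1)\ge w/(1+w)$ and $1/(k+1)\ge kw/(k+1)$.

If $(k+1)y\le T$, taking $j=k+1$ gives $y\ge w/c+(1-1/c)/(k+1)$. This implies the last claim. It also implies the second inequality, as $w>1/(k+1)$ and $\tau\le1/c$. If $(k+1)y>T$, the second inequality follows from $w\le2/(k+1)$.

The remaining claims follow from the second inequality and from $3/(2+\tau)\le1+\varepsilon\le\rho$. ∎

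A large item $x$ is *critical* if $w(x)>\rho x$, which implies $x<1/\rho$. The algorithm uses one pool, and an item is red with probability $\alpha$, defined as follows.

- For $y\le Y_1$, put $m=\max\{1,\lfloor Y_0/y\rfloor\}$, $o=c(y-Y_0)^+$ and $\alpha=\dfrac{\rho y-w}{1/m+o-w}$. If red, the item joins a bundle of type $m$. Here $0\le\alpha\le1$, since $w\le\rho y<1/m$.
- For critical $x$, put $o=c(x-1+Y_0)^+$ and $\alpha=\dfrac{w-\rho x}{w-o}$. Lemma 6.8 shows that $0<\alpha\le\mu$.
- For all other items, $\alpha=0$.

Blue items with the same value $j=j(y)$ are packed $j$ to a bin. As an exception, fix $K\ge2$ and handle items of size at most $Y_0/K$ by NextFit. The blue ones fill bins up to level 1, and the red ones fill bundles up to level $Y_0$. All bins of the pool are feasible by Lemma 6.5(b).

#### 6.2.2 Proof of Theorem 6.1

Give every item a pair of charges $(u,v)$. The pair is $(w,w)$ for a blue item, $(1/m+o,\,o)$ for a red small item, and $(o,\,1+o)$ for a red large item. Let $U$ and $V$ be the expected charges. The choice of $\alpha$ gives $U(y)\le\rho y$ for all items, and
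$$V(y)=\begin{cases}\rho y+\alpha(y)&\text{if $y$ is critical},\\ \rho y-R(y)&\text{otherwise},\end{cases}\qquad R(y)=\begin{cases}\dfrac{\rho y-w}{1+o-mw}&\text{if }y\le Y_1,\\[2mm]\rho y-w&\text{otherwise}.\end{cases}$$
Note that $R\ge0$ for every noncritical item.

**Lemma 6.7.** Choose the colors by applying Lemma 3.1 to the vectors $(u,v)$. Then
$$\mathrm{ALG}\le\frac K{K-1}\max\Big\{\sum U,\ \sum V\Big\}+O_K(\sqrt S+1).$$

*Proof.* A complete blue bin with items $y_1,\dots,y_j$ has load at most $T$. By convexity, it costs at most $\sum_if(jy_i)/j=\sum_iw(y_i)$.

A pool bin with large item $x$ and bundle load $Y$ costs at most $1+c(x-1+Y_0)^++c(Y-Y_0)^+$. This is 1 plus the terms $o$ of its items. The number of pool bins is the larger of the number of bundles and the number of red large items.

The items packed by NextFit satisfy $w\ge y$ and $1/m\ge y/Y_0$, so they lose at most the factor $K/(K-1)$. Only $O_K(1)$ bins and bundles are incomplete. Hence $\mathrm{ALG}\le\frac K{K-1}\max\{\sum u,\sum v\}+O_K(1)$. All charges are $O(y)$, so Lemma 3.1 applies. ∎

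We have $\sum U\le\rho S\le\rho\,\mathrm{OPT}$. To bound $\sum V$, we use the subadditive function
$$\varphi(z)=\tfrac23z^++\tfrac12\rho(c-1)(-z)^+.$$

**Lemma 6.8.** Every critical $x$ satisfies $0<\alpha(x)\le\mu-\varphi(x-1+\varepsilon)$.

*Proof.* On $(1/2,1-\varepsilon]$ we have $w=f(2x)/2\le1$ and $o=0$. The function $1-\rho x/w$ has derivative $\rho(c-1)/(2w^2)\ge\rho(c-1)/2$, and it is at most $\mu$ at $x=1-\varepsilon$. This proves the claim on that interval.

For $x>1-\varepsilon$ we have $w=1$ and $\alpha=(1-\rho x)/(1-o)$. This starts at $\mu$ and has slope $-\rho$ up to $x=1-Y_0$.

Put $\mu_1=1-\rho(1-Y_0)$. In Case I, $c\mu_1=c\rho\tau W^2\le\rho/4$. In Case II, $c\mu_1\le0.3875\,c\tau\le\rho/3$. On $(1-Y_0,1/\rho)$ we thus have $o<c\mu_1/\rho\le1/3$. The derivative of $\alpha$ there is $-(\rho-c\mu_1)/(1-o)^2\le-2/3$. ∎

**Lemma 6.9.** Any collection of small items of total size $s<T-1/2$ satisfies $\sum R\ge\mu-\varphi(\varepsilon-s)$.

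Lemma 6.9 is proved in Appendix A. Consider a set of items of total size $L\le T$ whose only large item $x$ is critical. Since $\varepsilon-s=(x-1+\varepsilon)+(1-L)$, the last two lemmas and subadditivity give
$$\sum V\le\rho L+\varphi(1-L).\tag{4}$$

**Proposition 6.10.** Every feasible bin of load $L$ satisfies $\sum V\le\rho f(L)$.

*Proof.* We may assume that the bin contains a critical item. Put $d=f(L)/L$.

Suppose $d\ge\rho$. There are fewer than $2L$ critical items, each with $\alpha\le\mu\le\lambda/2$. Hence $\sum V\le\rho L+\lambda L\le\rho^2L\le\rho f(L)$.

Now suppose $d<\rho$. Then $L\le T$. Indeed, $L>T$ would force $\tau=1/c$, and so $d\ge f(T)/T=1/(1-\varepsilon)>\rho$. If the bin has only one large item, (4) suffices, because $\varphi(1-L)\le\rho(f(L)-L)$.

Otherwise, every large item $x'$ other than the largest has $1<2x'\le L$. Thus $w(x')\le f(2x')/2\le dx'$. Such an item is noncritical and has $R(x')\ge(\rho-d)/2$. Also $\rho(f(L)-L)\ge(d-1)/2$. These two terms sum to at least $\lambda/2\ge\mu$, which pays for the single critical item. ∎

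Summing over an optimal packing gives $\sum V\le\rho\,\mathrm{OPT}$. Theorem 6.1 now follows from Lemmas 6.5 and 6.7, since $K$ is arbitrary. ∎

#### 6.2.3 Proof of Theorem 6.2

In this proof, write $\tau=1/c$ and $\varepsilon=\varepsilon_0$. We ignore the hard capacity, which only helps the algorithm. All our offline packings have loads at most 1.

Let $p_k=(k+\tau)/(k(k+1))$, so that $p_1=1-\varepsilon$. Then
$$k\,f(jp_k)\ge j\qquad\text{for all integers }j\ge1.\tag{5}$$
This is clear for $j\le k$ and is an equality at $j=k+1$. Each further item adds $ckp_k=(ck+1)/(k+1)\ge1$ to the left side.

In each construction, the first phase is sand, priced at its size. A bin containing sand pays its opening cost with probability 1. The part of a later item above level 1 is paid at rate $c\pi$, where $\pi$ is the probability that this item arrives. Such bins therefore satisfy the condition of Lemma 3.2 provided that
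$$\text{the price of each item is at most }\min\{1,c\pi\}\text{ times its size}.\tag{6}$$

**Three phases.** Here $p=p_k$ and $r=2\varepsilon/(k+1)$. The choice of $k$ gives
$$p\le\varepsilon,\qquad a\le1-\varepsilon,\qquad c(k-1)(2p-\varepsilon)\ge1.\tag{7}$$
The first inequality is equivalent to $\varepsilon(k^2+k+2)\ge k+1$, and the second to $\varepsilon(k^2-k+2)\le k+1$. The third is equivalent to
$$\varepsilon\Big(k-3+\frac{4(k-1)}{k(k+1)}\Big)\le\frac{k-2}k.$$
It holds because the bracket is at most $k-3+4(k-1)/k^2=(k-2)(k^2-k+2)/k^2$. From (7) we also get $ca\ge1$.

Present the following phases.

| Phase | Items | $\pi_i$ | Price | $O_i$ |
|---|---|---|---|---|
| 1 | sand of volume $(s-p)n$ | $1$ | size | $s-p$ |
| 2 | $n$ items of size $p$ | $kp$ | $p$ | $s$ |
| 3 | $\lceil sn/\varepsilon\rceil$ items of size $p_1$ | $a$ | $a$ | $s/\varepsilon$ |

For $O_2$, use $\lceil sn\rceil\ge n/k$ bins with at most $k$ items of size $p$ each. For $O_3$, put at most one such item beside each item of size $p_1$. In both packings, the sand fills the remaining green space.

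Condition (6) follows from $ca\ge1$, $a\le p_1$ and $cp_1\ge1$. Bins with items from a single later phase are covered by (5).

A bin with $j\ge1$ items of size $p$, $\ell\ge1$ items of size $p_1$ and no sand has expected cost at least $p+af(jp+\ell p_1)$. We need this to be at least $jp+a\ell$.

- If $\ell\ge2$, then $f(jp+\ell p_1)\ge\ell+cjp$ by (5), and $ca\ge1$ suffices.
- If $\ell=j=1$, the claim is immediate.
- If $\ell=1$ and $j\ge2$, the black load is $jp-\varepsilon\ge(j-1)(2p-\varepsilon)$. By (7), its expected cost is at least $(j-1)p$.

Lemma 3.2 now gives the ratio
$$\frac{s+as/\varepsilon}{r(s-p)+ps+as/\varepsilon}=\Lambda.$$

**Estimating $\Lambda$.** Put $b=1-p/s$. Using $1-a=p+r$ and $\varepsilon p=r(1+\tau/k)/2$, we obtain
$$\Lambda-1-\varepsilon=\frac{\varepsilon r}{a+\varepsilon(p+rb)}\Big(\frac12-\frac\tau{2k}-(1+\varepsilon)b\Big).$$
The denominator is at most 1. For $k=2$ we have $b=2\varepsilon/3$, and the bracket equals $(1-2\varepsilon)(3+4\varepsilon)/12\ge0$.

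For $k\ge3$ we have $b=\max\{r,\,1-p/\varepsilon\}\le1/k$. Here $1-p/\varepsilon\le1/k$ is equivalent to $\varepsilon(k^2+1)\le k+1$, which follows from the choice of $k$. The bracket is then at least $(k-3)/(2k)$, and so
$$\Lambda\ge1+\varepsilon+\varepsilon^2\frac{k-3}{k(k+1)}.$$
Since $k=1/\varepsilon+O(1)$, both estimates follow.

**Four phases.** Let $c>29$. Now put $p=p_6$ and $Z=1-p_6-p_2-p_1=(1-29\tau)/42$. Present sand of volume $Zn$, followed by $n$ items of each of the sizes $p_6,p_2,p_1$, in this order.

Use the probabilities $1,6p,4p,2p$, and price the three sizes at $p,2p,2p$. Packing the items in equal proportions gives $(O_i)=(Z,1/6,1/2,1)$. Bins with sand satisfy (6), and bins with a single size satisfy (5).

Any other bin is opened with probability $ip$, where $i\in\{6,4\}$, and contains an item of a later phase. Write its price as $(i+t)p$. We may assume that the integer $t$ is positive.

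- If $i=6$, the load is at least $(6+t)p+(p_2-2p)\ge(6+t)/7+1/21$.
- If $i=4$, then $t\ge2$, and the load is at least $1/2+(2+t)/6$.

In both cases the black load is at least $t/21$. Its expected cost is at least $2pct/21\ge tp$, as required. Lemma 3.2 gives the ratio
$$\frac{Z+5p}{(1-6p)Z+10p/3},$$
which is the stated expression. It exceeds $3/2$ because $Z>0$ and $1-6p<2/3$. ∎

#### 6.2.4 Proof of Theorem 6.3

Here $C=2(1-\varepsilon)$. Present sand of volume $\varepsilon n$, priced at its size. With probability $1/2$, continue with $n$ items of size $1-\varepsilon+1/n$, each priced at $1/2$. We have $(O_1,O_2)=(\varepsilon,1)$.

No bin holds two of the later items. A bin holding one of them and sand of volume $Y>0$ has $Y\le1-\varepsilon$. Its expected cost is at least $\frac12+\frac12(Y+1-\varepsilon)\ge\frac12+Y$. Bins with only one kind of item clearly satisfy the price condition. Lemma 3.2 gives the ratio $(1+2\varepsilon)/(1+\varepsilon)$. ∎

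## 7 Green Bin Packing when $\beta G<1$

**Theorem 7.1.** If $\beta G\le1$, then $\mathrm{CR}^*\le1.62$. If in addition $G\le3/16$, then
$$\mathrm{CR}^*\le1+\frac{0.62\,(1-\beta G)}{1+\beta(1-G)}.$$

*Proof.* Use the original sizes, and run the algorithm of Section 6 with $c=C=1$. Then $\tau=0$, $\rho=1.62$ and $\mu=0.19$. We suppress the factor $K/(K-1)$ and the $o(S)$ terms.

Let $\kappa=1+\beta(1-G)$ and $F(L)=(1+\beta(L-G)^+)/\kappa$. This scaled cost is nondecreasing, and $L\le F(L)\le1$ because $\beta G\le1$.

Every bin costs at most 1, and a blue critical item $x$ is alone in its bin. So Lemma 6.7 remains valid if this item is charged $(F(x),F(x))$ instead of $(1,1)$. The expected charges only decrease, and $V(x)$ drops by at least $0.81(1-F(x))$. By (4), an optimal bin with a critical item has
$$\sum V\le\rho L+\tfrac23(1-L)-0.81(1-F(L))\le\rho L+\tfrac23(F(L)-L)\le\rho F(L).$$
Other optimal bins have $\sum V\le\rho L$, and $\sum U\le\rho S$. This proves the first claim.

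For the second claim, keep the original charges. Let the algorithm use $N$ bins, and let an optimal packing use $N^*$. Lemma 6.7 and (4) give $N\le1.62S+\frac23(N^*-S)$.

All but $O_K(1)$ of the algorithm's bins have load at least $3/16\ge G$. Therefore
$$\mathrm{ALG}=(1-\beta G)N+\beta S\le\kappa S+(1-\beta G)\big(0.62S+\tfrac23(N^*-S)\big).$$
The claim follows from $\mathrm{OPT}\ge(1-\beta G)N^*+\beta S=\kappa S+(1-\beta G)(N^*-S)$. ∎

## 8 Concluding Remarks and Future Directions

Reserving bins for large items determines the optimal ratio at infinitely many points with $\beta G=1$. When $\beta G>1$ and $\beta(1-G)\ge1$, it determines the ratio to third order near $\beta G=1$.

The gap remains largest for large $\beta G$, where our algorithm does not fill the green space left beside pairs of items larger than $G/3$. It is natural to ask whether GBP is ever strictly harder than classic bin packing. It would also be interesting to extend Theorem 5.1 to an exact formula for all $1/2<G\le2/3$, or to an open region of parameters.

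## Appendix A: Proof of Lemma 6.9

Since $\mu/\varepsilon\le\varepsilon<2/3$, the lemma holds whenever every item satisfies $R(y)\ge\mu y/\varepsilon$.

### A.1 Case I

We prove two claims:

- $R(y)\ge\mu y/\varepsilon$ for $y\le\varepsilon$;
- $R(y)\ge\mu-\varphi(\varepsilon-y)$ for $\varepsilon<y\le1/2$.

They suffice, because $R\ge0$ and $\varphi(\varepsilon-s)$ is nondecreasing for $s\ge\varepsilon$.

**Items with $y\le\varepsilon$.** Lemma 6.6 gives $w\le W$, and $R\ge(\rho y-w)/(1-w)$. Since $\rho\varepsilon-\mu=\lambda$, it suffices to show $y(\lambda+\mu w)\ge\varepsilon w$. As $y\ge h_\tau(w)$, this follows from
$$Q(w):=(\lambda+\mu w)(1+\tau w)-\varepsilon(1+w)\ge0.$$
By Lemma 6.5(c), $\lambda+\mu W=W$, and hence $Q(W)=0$. On $[0,W]$ we have $Q'(w)=-\lambda\varepsilon+2\mu\tau w\le-\varepsilon^2+\mu\le0$. So $Q\ge0$ there.

**Items with $y>Y_1$.** Here $y>T/3$, so
$$R\ge\rho T/3-\tfrac12=\tfrac23(1-\mu)-\tfrac12\ge\mu,$$
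using $\mu\le1/11$.

**Items with $\varepsilon<y\le Y_1$.** If $y$ has class $k$, then $(k+1)y\le T$. For $k=2$ this follows from $y\le T/3$. For $k\ge3$ we have $\varepsilon<1/3$, and so $T>4/3$.

Put $\eta=y-\varepsilon$. Lemma 6.6 gives $\eta\ge h_{1/c}(w)-h_{1/c}(W)$. The slope of $h_{1/c}$ on $[0,1/2]$ is at least $(4c+5)/(9c)$. Therefore $w-W\le9c\eta/(4c+5)$.

Let $D=1+c\eta-w\ge1/2$. Lemma 6.5(c) gives
$$D(R-\mu)=\rho\eta-\mu c\eta-\rho(1-\varepsilon)(w-W).$$
It suffices that this is at least $-\rho(c-1)\eta/4$. Since $\mu/\rho\le\varepsilon^2/(1+\varepsilon)\le3\varepsilon/11$, we only need
$$(1-\varepsilon)\frac{9c}{4c+5}\le1-\frac{3c\varepsilon}{11}+\frac{c-1}4.$$

We have $c\le1/\tau\le4$, so $9/(4c+5)>3/11$, and the inequality becomes easier as $\varepsilon$ grows. At the smallest possible value $\varepsilon=(c-1)/(2c)$, it reads
$$1+\frac{c-1}{8c+10}\le1+\frac{5(c-1)}{44},$$
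which is true.

### A.2 Case II

Here $3/4<\theta\le1$ and $\lambda=0.62\theta$. Put $\gamma=0.66\theta<2/3$.

**Items with $y\le1/3$.** Write $d=w/y$ and $Y=my$. Then $R/y=(\rho-d)/(1-dY)$, which decreases in $d$ and increases in $Y$. So if $d\le(k+1)/(k+\tau)$ and $Y\ge i/(k+1)$, then
$$\frac Ry\ge\lambda+\frac{i\lambda-\theta}{k+\tau-i}.\tag{8}$$

- For $y\le3/16$ we have $m\ge2$, and hence $Y\ge1/4$. Use (8) with $i=2$, taking $k=5,6$ for those classes and $k=7$ for all higher classes. This gives $R/y\ge(0.62+0.24/5.25)\theta\ge\gamma$.
- For $3/16<y\le1/5$ we have $d\le16/15$ and $Y\ge3/16$. So $R/y\ge0.775\theta-1/12\ge\gamma$.
- For classes $k=4$ and $k=3$, use (8) with $i=1$. This gives $R/y\ge0.49\theta$ and $R/y\ge0.43\theta$, respectively. In both classes, $R\ge0.098\theta$.

All these bounds on $R/y$ exceed $\mu/\varepsilon=0.62\theta-0.24\le0.38\theta$. This proves the lemma for collections with no item of class 2.

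**Items of class 2.** With $p_2=(2+\tau)/6$, we claim that
$$R(y)\ge\mu-\gamma\big(\varepsilon-\max\{y,p_2\}\big).\tag{9}$$

First let $y\le3/8$, so that $R=(\rho y-w)/(1-w)$. From $w\le1/2$ we get $R\ge2\rho y-1$. Lemma 6.6 also gives
$$R\ge\frac{\rho(\tau w+\theta/3)-w}{1-w}.$$
The right side decreases in $w$, because $\rho(\tau+\theta/3)<1$. Setting $w=1/2$ gives $R\ge2\rho p_2-1$. Since $2\rho>\gamma$, (9) follows from
$$2\rho p_2-1+\gamma(\varepsilon-p_2)-\mu=\tfrac{23}{300}\,\theta\tau\ge0.$$

Now let $y=3/8+\eta$ with $\eta>0$. Put $A=3\rho/8-1/2=0.1075-0.2325\tau$, and note that $A\ge0.15\tau$. We have
$$\mu-\gamma(\varepsilon-3/8)-A=\tau(0.125+0.02\theta)\le0.15\tau.$$
It therefore suffices to prove $R\ge A+\gamma\eta+0.15\tau$. We use $\rho-\gamma\ge0.96$.

If $\eta>\tau/2$, then $R\ge A+\rho\eta\ge A+\gamma\eta+0.48\tau$. Otherwise put $t=2\eta/\tau\in(0,1]$. Then $c\eta\le t/2$, and
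$$R\ge\frac{2(A+\rho\eta)}{1+t}\ge A+A\,\frac{1-t}{1+t}+\rho\eta\ge A+0.15\tau(1-2t)+\gamma\eta+0.48\,t\tau\ge A+\gamma\eta+0.15\tau.$$
This proves (9). In particular, every item of class 2 has
$$R\ge\mu-\gamma(\varepsilon-p_2)=\mu-0.11\theta(1-4\tau).$$

**Collections with an item of class 2.** Recall that $s<1/2+\tau$.

- If all other items are at most $1/5$, then (9) gives $\sum R\ge\mu-\gamma(\varepsilon-s)\ge\mu-\varphi(\varepsilon-s)$.
- If another item lies in $(1/5,1/3]$, then $s>8/15$, so $\tau>1/30$. Hence $0.11(1-4\tau)<0.098$, and these two items give $\sum R\ge\mu$.
- If another item has class 2, then $s>2/3$, so $\tau>1/6$. Hence $0.22\theta(1-4\tau)<0.074\theta<\mu$, and again these two items give $\sum R\ge\mu$. ∎
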